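\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathsf{OPT}_n}
\newcommand{\dH}{d_{\mathrm{Ham}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\step}[2]{\smallskip\noindent\emph{\underline{Step #1}: #2.}}

\title{The Condition-Number Principle Without Separation:\\
A Three-Halves Law for Prototype Clustering}
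\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for independent observations, a nearly optimal prototype clustering is close to the optimal one whether or not the data contain clusters. Consider $k$-means, $k$-median or Huber clustering of $n$ points from a law on $\R^d$, $d\ge2$, that gives no mass to hyperplanes and satisfies a polynomial tail condition; for $k$-median we also require a bounded density. The probability that two solutions within a factor $1+\delta$ of the optimum disagree on a fraction $p$ of the sample is at most $K\{\sqrt n\,\delta\,p^{-3/2}+(np)^{-1/2}\}$. Thus relabeling $m$ points costs at least order $m^{3/2}/n$. No separation, margin, uniqueness or curvature condition is assumed, and no logarithm is lost. We also show that one new observation changes $m$ or more optimal labels with probability at most $K/\sqrt m$, uniformly in $n$. Both rates are attained by $k$-means on the uniform distribution on a ball. The proof rests on the fact that a near tie requires many points at the cluster boundaries, and that removing a statistically undetectable number of them breaks the tie.
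\end{abstract}

\section{Introduction}

\subsection{The gap between separated and overlapping clusters}

A method such as $k$-means is run by minimizing a loss, but it is used through the partition that it returns. Li and Cao \cite{LC} ask when a nearly minimal loss guarantees a nearly correct partition. They bound the misclassification rate by a condition number times the relative objective gap, plus approximation and displacement terms. Their theory requires the clusters to lie in disjoint balls around their prototypes. This fails even for large samples from a fixed Gaussian mixture. They identify the removal of this requirement as a main open direction, and suggest assuming a profile of margins instead.

Some geometric assumption appears unavoidable. If $n$ points are evenly spaced on a circle, every rotation of an optimal partition is again optimal. The population objective of any rotation-invariant law has the same degeneracy. A random sample, however, is not evenly spaced. This leads to the following question.

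\begin{quote}
For a random sample, with no assumption that clusters exist, how far from the optimal partition can a nearly optimal solution be?
\end{quote}

\subsection{Our contribution: A universal conditioning law}

We answer this question up to constants, at all scales between a bounded number of points and a small fixed fraction of the sample. There are four parts.

\smallskip
\noindent\emph{1. The three-halves law.}
Let $\diam_n(\delta)$ be the largest fraction of points on which two $(1+\delta)$-near-optimal solutions disagree. Theorem~\ref{thm:tube} states that
\[
\PP\bigl(\diam_n(\delta)\ge p\bigr)\le K\Bigl(\frac{\sqrt n\,\delta}{p^{3/2}}+\frac1{\sqrt{np}}\Bigr),
\qquad\text{so}\qquad
\diam_n(\delta)=O_P\Bigl((\sqrt n\,\delta)^{2/3}+\frac1n\Bigr).
\]
The constant depends on the law, the loss, $k$ and $d$. The exponent does not. The population objective may have a singular Hessian, no Hessian, or a continuum of minimizers.

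\smallskip
\noindent\emph{2. Sensitivity to individual observations.}
Appending $s$ independent observations changes at least $m$ optimal labels with probability at most $K\sqrt{s/m}$ (Theorem~\ref{thm:sens}). In particular, the \emph{number} of labels changed by adding or deleting one observation is bounded in probability.

\smallskip
\noindent\emph{3. Sharpness.}
For $k$-means and the uniform law on a ball, the rate $(\sqrt n\,\delta)^{2/3}$ is attained, and one observation changes at least $m$ labels with probability of exact order $m^{-1/2}$ (Theorems~\ref{thm:lower1} and~\ref{thm:lower2}).

\smallskip
\noindent\emph{4. A counting principle for near-minimizers.}
The main technical result is Proposition~\ref{prop:volume}. At every resolution $h$, only a bounded expected number of locations in parameter space compete for the minimum. We prove it by thinning the sample near the cluster boundaries.

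\subsection{Related work}

A first stream of work derives structural closeness from assumptions on the instance. Besides \cite{LC}, it includes approximation stability \cite{BBG} and data-dependent certificates, which are informative when the data are well clustered \cite{MZ}. At the population level, Pollard \cite{P82} assumes a unique minimizer with a positive definite Hessian. Levrard \cite{L15,L18} bounds the classification error by the square root of the excess distortion under a margin condition with a small constant. That condition forces finitely many optimal codebooks. He also shows that population $k$-means optima necessarily satisfy a margin bound with a larger constant \cite[Proposition~4]{L18}. Our Lemma~\ref{lem:margin} is a sample version of this observation for general losses. Recent results for nonconvex risks allow a continuum of minimizers under quadratic growth \cite{ZEI}. They control the distance to that set, which does not determine the partition.

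A second stream concerns stability \cite{BLP}, and it contains the closest earlier results. Caponnetto and Rakhlin \cite{CR} proved that the set of $o(n^{-1/2})$-minimizers of an empirical risk over a Donsker class has vanishing $L^2$ diameter, with rates under entropy conditions. They deduced that $k$-means centers are stable when $o(\sqrt n)$ points are changed \cite{RC}. The insight that sampling noise isolates the minimizer is theirs; it has a relative in the isolation lemma \cite{MVV}. These conclusions correspond to fixed $p$ in our theorems. We determine the sharp dependence on $p$, down to $p$ of order $1/n$, where the nonsmoothness of the loss at cluster boundaries governs the answer. A different, probabilistic notion of replace-one stability of labels is used for conformal inference in \cite{HNA}.

Finally, Aldous and Percus \cite{AP} proposed classifying random optimization problems by the exponent linking excess cost to distance from the optimum. Our exponents were suggested by the one-dimensional problem of minimizing integrated Brownian motion, studied by Sinai and Bertoin for the Burgers equation \cite{Sinai,Bertoin}. We do not use their results. Our anticoncentration step adapts the chain arguments of Erd\H{o}s and Lubell \cite{Erdos,Lubell}.

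\subsection{Organization}

Section~\ref{sec:setup} gives the framework. Section~\ref{sec:main} proves the three-halves law from the counting principle. Section~\ref{sec:example} gives the extremal example, Section~\ref{sec:sens} treats perturbations of the sample, and Section~\ref{sec:disc} discusses implications and limitations. Appendix~\ref{app:A} proves the preliminary lemmas, Appendix~\ref{app:B} the counting principle, and Appendix~\ref{app:C} the lower bounds.

\section{Statistical framework and geometric setup}\label{sec:setup}

\subsection{Notation}

Fix $d,k\ge2$ and put $q=kd$. The observations $X_1,\dots,X_n$ are independent with law $P$ on $\R^d$. We write $P[\varphi;A]=\int_A\varphi\,dP$, and $|\cdot|$ for the Euclidean norm. For tuples of prototypes $\theta,\theta'\in(\R^d)^k=\R^q$, let
\[
\|\theta\|=\max_j|\theta_j|,\qquad
\eta(\theta,\theta')=\min_{\pi}\max_j|\theta_j-\theta'_{\pi(j)}|,
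\]
where $\pi$ ranges over permutations. Positive constants $c,C,K$ depend only on $P$, the loss, $k$ and $d$, unless stated otherwise. Unnumbered constants may change from line to line. In proofs we take $n$ larger than such a constant; the upper bounds in the theorems are trivial for smaller $n$.

\subsection{Losses and distributions}

The following assumptions are in force throughout.

\begin{assumption}[Loss]
The function $g:[0,\infty)\to[0,\infty)$ is convex with $g(0)=0$. Its derivative $g'$ is Lipschitz on $[0,\infty)$ and positive on $(0,\infty)$.
\end{assumption}

\begin{assumption}[Distribution]\label{ass:P}
\textup{(i)} Every hyperplane has $P$-measure zero.
\textup{(ii)} Outside some ball, $P$ has a density bounded by a multiple of $|x|^{-d-4}$.
\textup{(iii)} If $g'(0)>0$, then $P$ has a bounded density.
\end{assumption}

The losses include $g(r)=r^2$ ($k$-means), $g(r)=r$ (continuous $k$-median) and the Huber loss. The laws include all log-concave densities, all bounded densities of compact support, and their finite mixtures. For $k$-means and Huber loss, every compactly supported law satisfying (i) is allowed.

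\subsection{Optimality gap and misclassification}

A solution consists of a partition $\cC=(C_1,\dots,C_k)$ of the indices and a tuple $\theta$. Its cost is $\mathcal L_n(\cC,\theta)=\sum_j\sum_{i\in C_j}g(|X_i-\theta_j|)$. Define
\[
f_\theta(x)=\min_jg(|x-\theta_j|),\qquad
F(\theta)=\sum_{i=1}^nf_\theta(X_i)=\min_{\cC}\mathcal L_n(\cC,\theta),\qquad
\OPT=\min_\theta F(\theta).
\]
A solution is \emph{$(1+\delta)$-near-optimal} if its cost is at most $(1+\delta)\OPT$. The distance $\dH(\cC,\cC')$ is the fraction of points labeled differently, minimized over permutations of the labels. Let $\diam_n(\delta)$ be the maximum of $\dH(\cC,\cC')$ over pairs of $(1+\delta)$-near-optimal solutions.

\subsection{Population geometry}

Let $\Theta^*$ be the set of minimizers of $\bar F(\theta)=P[f_\theta]$. Let $\cN_\rho$ be its closed $\rho$-neighborhood in the norm $\|\cdot\|$. The lemmas of this section are proved in Appendix~\ref{app:A}.

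\begin{lemma}[Localization]\label{lem:loc}
The set $\Theta^*$ is nonempty and compact. Each of its elements has $k$ distinct prototypes, whose Voronoi cells have positive probability. For each $\rho>0$ there are $c,C$ such that, with probability at least $1-Cn^{-1/2}$,
\[
\OPT\le Cn\qquad\text{and}\qquad\{\theta:F(\theta)\le\OPT+cn\}\subset\cN_\rho .
\]
\end{lemma}

Let $\Delta_0>0$ be the smallest distance between two prototypes of an element of $\Theta^*$, and put $r_*=\min(1,\Delta_0)/(24d)$. On $\cN_{r_*}$ the prototypes are at least $\Delta_0/2$ apart.

\subsection{Loss increment geometry}

The \emph{margin} $\gamma_\theta(x)$ is the second smallest of the distances $|x-\theta_j|$ minus the smallest. It is $2$-Lipschitz in $\theta$. Define the boundary belt, an integer weight, and the weight of the belt by
\[
B_\theta(r)=\{x:\gamma_\theta(x)\le2r\},\qquad G(x)=\lceil1+g'(|x|)\rceil,\qquad
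W_\theta(r)=\sum_iG(X_i)\one\{X_i\in B_\theta(r)\}.
\]
Points outside $B_\theta(r)$ keep their nearest prototype when $\theta$ moves by at most $r$. We have $G(x)\le C(1+|x|)$, and $\theta\mapsto f_\theta(x)$ is $CG(x)$-Lipschitz on bounded sets.

Let $j$ be the index of the prototype nearest to $x$, with ties broken by the smallest index. Let $\dot f_\theta(x)\in\R^q$ have $j$th block $g'(|\theta_j-x|)(\theta_j-x)/|\theta_j-x|$, read as $0$ if $x=\theta_j$, and all other blocks zero. Write
\begin{equation}\label{eq:decomp}
f_{\theta+v}(x)-f_\theta(x)=\langle\dot f_\theta(x),v\rangle+R_\theta(x,v)-\chi_\theta(x,v),
\end{equation}
where $\chi_\theta(x,v)=g(|x-\theta_j-v_j|)-f_{\theta+v}(x)$ is the \emph{gain from reassigning} $x$, and $R_\theta$ is the remainder with the label held fixed. For $\theta\in\cN_{r_*}$ and $\|v\|,\|v'\|\le1$,
\begin{gather}
0\le\chi_\theta(x,v)\le CG(x)\|v\|\,\one\{x\in B_\theta(\|v\|)\},\qquad
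|\chi_\theta(x,v)-\chi_\theta(x,v')|\le CG(x)\|v-v'\|,\label{eq:chi}\\
0\le R_\theta(x,v)\le C\|v\|^2+2g'(0)\min\Bigl(\|v\|,\frac{\|v\|^2}{|x-\theta_j|}\Bigr).\label{eq:R}
\end{gather}
For \eqref{eq:R}, note that $y\mapsto g(|y|)$ is convex, that $y\mapsto g(|y|)-g'(0)|y|$ has a Lipschitz gradient, and that
\begin{equation}\label{eq:norm}
|y+w|\le|y|+\langle y/|y|,w\rangle+|w|^2/(2|y|).
\end{equation}

\begin{lemma}[Aggregate remainder]\label{lem:rem}
For a sample from $P$, or from any law bounded by $2P$, with probability at least $1-Cn^{-q}$,
\begin{equation}\label{eq:rem}
\sum_iR_\theta(X_i,v)\le Cnr^2\qquad\text{for all }\theta\in\cN_{r_*},\ 1/n\le r\le1,\ \|v\|\le r .
\end{equation}
\end{lemma}

\begin{lemma}[Nondegeneracy]\label{lem:contrast}
\textup{(i)} For $\theta\in\Theta^*$, the vector $\dot f_\theta(X_1)$ has mean zero and nonsingular covariance.

\textup{(ii)} There are $\rho,\alpha_0,c,C>0$ such that, for all $a,b\in\cN_\rho$ with $\eta(a,b)>0$, both sets
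\[
A_\pm=\{x:|x|\le C,\ \pm(f_b(x)-f_a(x))\ge c\,\eta(a,b)\}
\]
have probability at least $\alpha_0$.
\end{lemma}

\section{Main stability results}\label{sec:main}

\subsection{The margin profile}

A linear margin profile need not be assumed, because it follows from approximate optimality.

\begin{lemma}[Automatic margin]\label{lem:margin}
Suppose that \eqref{eq:rem} holds. Let $\theta\in\cN_{r_*}$ and $1/n\le r\le r_*$, and let $\Phi$ be $F$ plus a linear function. If $\Phi(\theta+v)\ge\Phi(\theta)-Lnr^2$ whenever $\|v\|=6\sqrt d\,r$, where $L\ge0$, then $W_\theta(r)\le C(1+L)nr$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:decomp} over the sample and over the $2q$ signed coordinate vectors $v$ of length $6\sqrt d\,r$. The linear terms cancel, so $\sum_v\sum_i\chi_\theta(X_i,v)\le C(1+L)nr^2$.

Let $x\in B_\theta(r)$ have distances $y\le y'$ to its two nearest prototypes. Then $y'\ge\Delta_0/4$ and $y'\le y+2r$. By \eqref{eq:norm} and the choice of $r_*$, one of the vectors $v$ moves the second prototype to distance at most $y'-3r\le y-r$ from $x$. For this $v$ we have $\chi_\theta(x,v)\ge rg'(y-r)$. Moreover
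\[
g'(y-r)\ge\max\{g'(\Delta_0/8),\,g'(|x|)-C\}\ge cG(x).
\]
Hence the double sum is at least $crW_\theta(r)$.
\end{proof}

\subsection{Competitive prototypes}

\begin{definition}
A tuple $\theta$ is \emph{$h$-competitive} for $F$ if
\[
F(\theta+v)\ge\min_{\|v'\|\le h}F(\theta+v')-\sqrt{nh}\,\|v\|\qquad\text{whenever }h\le\|v\|\le1 .
\]
\end{definition}

The definition is designed to survive perturbations:
\begin{equation}\label{eq:perturb}
\parbox{0.85\textwidth}{if $F$ has a global minimizer within $h$ of $\theta$, and $F'-F$ is $\lambda\sqrt{nh}$-Lipschitz on the unit ball around $\theta$, with $\lambda\ge1$, then $\theta$ is $4\lambda^2h$-competitive for $F'$.}
\end{equation}
Indeed, if $\hat\theta$ is that minimizer, then $F'(\theta+v)\ge F'(\hat\theta)-\lambda\sqrt{nh}(\|v\|+h)$.

Let $\bar P$ be $P$ conditioned on $\{|x|\le n^{3/8}\}$, and let $\bar\PP$ refer to a sample from $\bar P$. By Assumption~\ref{ass:P}(ii), $\PP$ and $\bar\PP$ differ by at most $Cn^{-1/2}$ in total variation.

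\begin{proposition}[Counting principle]\label{prop:volume}
There are $\rho,C>0$ such that, for all large $n$ and all $h\ge1/n$,
\[
\int_{\cN_\rho}\bar\PP(\theta\text{ is $h$-competitive})\,d\theta\le Ch^q .
\]
\end{proposition}

The ball of radius $h$ around a minimizer is already competitive. So the whole competitive set has, on average, the volume of a bounded number of such balls, even when $\Theta^*$ is a continuum. The proof is in Appendix~\ref{app:B}.

\subsection{General stability inequality}

Fix $\rho_0\le r_*/2$ so small that Lemma~\ref{lem:contrast}(ii) and Proposition~\ref{prop:volume} hold on $\cN_{2\rho_0}$. Write $\cN=\cN_{\rho_0}$.

\begin{theorem}[Growth away from the optimum]\label{thm:growth}
Let $0<h\le1$ and $t\ge0$. With probability at least $1-K(1+t)/\sqrt{nh}$, every minimizer $\hat\theta$ of $F$ lies in $\cN$ and satisfies
\[
F(\theta)-F(\hat\theta)>t\,\eta(\theta,\hat\theta)\qquad\text{for all }\theta\in\cN\text{ with }\eta(\theta,\hat\theta)\ge h .
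\]
\end{theorem}

\begin{proof}
We may assume $nh\ge1$. Localization and the passage to $\bar\PP$ cost $Cn^{-1/2}$, which is absorbed in the bound. Let $H_h$ be the event that some minimizer $\hat\theta\in\cN$ and some $\theta\in\cN$ satisfy $h\le\eta(\theta,\hat\theta)\le2h$ and $F(\theta)-F(\hat\theta)\le2th$. It suffices to show that
\begin{equation}\label{eq:shell}
\bar\PP(H_h)\le C(1+t)/\sqrt{nh}\qquad\text{for }1/n\le h\le\diam\cN,
\end{equation}
and then to sum over $h,2h,4h,\dots$.

\step{1}{Reduction to two fixed balls}
Let $\varepsilon\le1/4$ be a small constant with $\varepsilon\diam\cN\le\rho_0$. Call $(a,b)$ admissible if $a,b\in\cN_{2\rho_0}$, $\|a-b\|\le3h$ and $\eta(a,b)\ge h/2$. Put
\[
D=\min_{\|\theta-b\|\le\varepsilon h}F(\theta)-\min_{\|\theta-a\|\le\varepsilon h}F(\theta).
\]
Let $H(a,b)$ be the event that $F$ has a global minimizer within $\varepsilon h$ of $a$ and $0\le D\le2th$. On $H_h$, relabel $\theta$ so that $\|\theta-\hat\theta\|=\eta(\theta,\hat\theta)$. Every pair with $\|a-\hat\theta\|\le\varepsilon h$ and $\|b-\theta\|\le\varepsilon h$ is then admissible, and $H(a,b)$ occurs. Therefore
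\begin{equation}\label{eq:pairs}
\bar\PP(H_h)\le Ch^{-2q}\iint_{\text{admissible}}\bar\PP(H(a,b))\,da\,db .
\end{equation}

\step{2}{Reduction to a Boolean cube}
Fix an admissible pair and the disjoint sets $A_\pm$ of Lemma~\ref{lem:contrast}. Since $\bar P\ge\alpha_0P(\cdot\mid A_+)+\alpha_0P(\cdot\mid A_-)$, we can generate the sample as follows. Each index is \emph{switchable} with probability $2\alpha_0$. A switchable index receives points $y_\pm\sim P(\cdot\mid A_\pm)$ and a fair sign that selects one of them. The other indices receive points from the residual law. Condition on everything except the signs. Outside an event of probability $e^{-cn}$, there are $N\ge\alpha_0n$ signs.

Turning one sign from $-$ to $+$ adds to $F$ the function $\varphi(\theta)=f_\theta(y_+)-f_\theta(y_-)$. This function is $C$-Lipschitz on the bounded region that matters, and $\varphi(b)-\varphi(a)\ge ch$. For small $\varepsilon$, the switch thus raises $D$ by at least $ch/2$. So $H(a,b)$ meets each maximal chain of $\{-,+\}^N$ in at most $C(1+t)$ elements. Also, by \eqref{eq:perturb}, $a$ is $Ch$-competitive at every sign vector within $T=\lceil\sqrt{nh}\rceil$ switches of $H(a,b)$.

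\step{3}{Counting along chains}
Let $\beta_l=2^{-N}\binom Nl$. The probability of a subset of the cube is the average, over maximal chains, of the sum of $\beta_l$ over the levels $l$ at which the chain meets the subset. Since $T\le C\sqrt N$,
\[
\sum_{|l'-l|\le T}\beta_{l'}\ge cT\beta_l\qquad\text{for every }l.
\]
This holds because the weights increase toward $N/2$ and are comparable within $\sqrt N$ of it. On each chain that meets $H(a,b)$, apply this at the meeting level of largest weight. We obtain
\[
\bar\PP(H(a,b))\le\frac{C(1+t)}{\sqrt{nh}}\,\bar\PP(a\text{ is $Ch$-competitive})+e^{-cn}.
\]
For each $a$, the admissible $b$ have volume at most $Ch^q$. Now \eqref{eq:pairs} and Proposition~\ref{prop:volume} give \eqref{eq:shell}.
\end{proof}

\subsection{The Hamming tube}

\begin{theorem}[Three-halves law]\label{thm:tube}
For all $n\ge1$, $\delta\ge0$ and $0<p\le1$,
\[
\PP\bigl(\diam_n(\delta)\ge p\bigr)\le K\Bigl(\frac{\sqrt n\,\delta}{p^{3/2}}+\frac1{\sqrt{np}}\Bigr).
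\]
\end{theorem}

\begin{proof}
We may assume that the right side is less than $1$, with $K$ large. Let $\Gamma=Cn\delta$, with $C$ from Lemma~\ref{lem:loc}, and let $h=\varepsilon p$ for a small constant $\varepsilon\le r_*/2$. Then $nh\ge1$ and $\Gamma\le C\sqrt n\,p^{3/2}/K$. Work on the events of Lemmas~\ref{lem:loc} and~\ref{lem:rem} and of Theorem~\ref{thm:growth} with $t=\Gamma/h$. Their total failure probability has the required form.

Fix an optimal solution $(\hat\cC,\hat\theta)$, and let $(\cC,\theta)$ be $(1+\delta)$-near-optimal. Then $F(\theta)\le\OPT+\Gamma$. Hence $\theta\in\cN$ and, after relabeling, $\|\theta-\hat\theta\|<h$. By Lemma~\ref{lem:margin}, at most $Cnh$ points lie in $B_{\hat\theta}(2h)$. Every other point has the same nearest prototype under $\theta$ and $\hat\theta$, and its margin under $\theta$ exceeds $2h$. Giving it another label adds at least $2hg'(\Delta_0/8)$ to $\mathcal L_n(\cC,\theta)-F(\theta)$, which is at most $\Gamma$. Thus
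\[
n\,\dH(\cC,\hat\cC)\le Cnh+\frac{C\Gamma}h\le C\varepsilon np+\frac{C\sqrt{np}}{\varepsilon K}<\frac{np}2,
\]
if $\varepsilon$ is chosen small and then $K$ large. The triangle inequality gives $\diam_n(\delta)<p$.
\end{proof}

At the price of a logarithm, the bound holds for all gaps at once.

\begin{corollary}[Condition-number form]
Let $n\ge2$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$,
\[
\diam_n(\delta)\le K\Bigl(\frac{\sqrt n\,\delta\log n}{\varepsilon}\Bigr)^{2/3}+\frac{K}{\varepsilon^2n}\qquad\text{for every }\delta\ge0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:tube} with $p_j=2^jC/(\varepsilon^2n)$ and $\delta_j=c\varepsilon p_j^{3/2}/(\sqrt n\log n)$, for the $O(\log n)$ values of $j\ge0$ with $p_j\le1$. The failure probabilities sum to at most $\varepsilon$. Outside these events, $p_j\le\diam_n(\delta)<2p_j$ forces $\delta>\delta_j$.
\end{proof}

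In particular, the corollary compares a candidate of gap $\delta$ with any benchmark solution of gap $\delta_{\mathrm{approx}}$, as in \cite{LC}, on using the larger of the two gaps. No margin or displacement appears.

\subsection{Interpretation of the exponent}

The following heuristic is not used in the proofs. Moving the prototypes by $h$ with fixed labels costs about $nh^2$. Reassignment can recover this cost only if about $m=nh$ points lie within $h$ of a boundary, each saving about $h$. The two effects may cancel exactly in expectation. But the number of such points fluctuates by $\sqrt m$, which leaves a net cost of order $\sqrt m\,h=m^{3/2}/n$. The difficulty is to show that this remains true around the \emph{data-dependent} optimum, for an arbitrary population objective.

\section{Example: A model without clusters}\label{sec:example}

The exponent in Theorem~\ref{thm:tube} cannot be improved, for any $k,d\ge2$.

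\begin{theorem}[Sharpness of the tube]\label{thm:lower1}
Let $g(r)=r^2$ and let $P$ be uniform on the unit ball. For each $\varepsilon>0$ there is $K_\varepsilon$ such that
\[
\PP\Bigl(\diam_n\bigl(K_\varepsilon\,p^{3/2}/\sqrt n\bigr)\ge p\Bigr)\ge1-\varepsilon
\qquad\text{whenever }K_\varepsilon/n\le p\le1/K_\varepsilon .
\]
\end{theorem}

The competing solution is a small rotation of the optimal one; see Appendix~\ref{app:C}. In this model, the smallest gap at which two near-optimal solutions disagree on a fraction $p$ of the sample has exact order $p^{3/2}/\sqrt n$ in probability, as $np\to\infty$ with $p\to0$.

\section{Refined stability analysis: Sensitivity to observations}\label{sec:sens}

Append points $Y_1,\dots,Y_s$ to the sample and recompute the optimal partition. Let $N_{n,s}$ be the number of original points whose label changes, after the best matching of labels. If optima are not unique, take the largest possible value.

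\begin{theorem}[Label sensitivity]\label{thm:sens}
Let $n,s,m\ge1$.
\begin{enumerate}
\item[(i)] If the $Y_i$ are further independent draws from $P$, then $\PP(N_{n,s}\ge m)\le K\sqrt{s/m}$.
\item[(ii)] If the $Y_i$ are arbitrary points of a fixed ball, chosen after seeing the sample, then $\PP(N_{n,s}\ge m)\le Ks/\sqrt m$, where $K$ also depends on the ball.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $m\le n$ and that the claimed bound is less than $1$. Let $\hat\theta$ and $\tilde\theta$ minimize $F$ and $\tilde F(\theta)=F(\theta)+\sum_if_\theta(Y_i)$. Both lie in $\cN$ outside an event of probability $Cn^{-1/2}$. In case (i) this is Lemma~\ref{lem:loc} for the two samples. In case (ii) it follows from $F(\tilde\theta)\le\tilde F(\hat\theta)\le\OPT+Cs$.

In case (i), write
\[
\tilde F(\theta)=\Bigl(1+\frac sn\Bigr)F(\theta)+\Bigl[\sum_{i\le s}f_\theta(Y_i)-s\bar F(\theta)\Bigr]-\frac sn\bigl[F(\theta)-n\bar F(\theta)\bigr].
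\]
Let $\Lambda_Y$ and $\Lambda_X$ be the Lipschitz constants of the two square brackets on a ball containing $\cN$. By \eqref{eq:lip} in Appendix~\ref{app:A}, $\EE\Lambda_Y\le C\sqrt s$ and $\EE\Lambda_X\le C\sqrt n$. So $(s/n)\Lambda_X\le\sqrt s$ outside an event of probability $C\sqrt{s/n}$. Then $\tilde F(\tilde\theta)\le\tilde F(\hat\theta)$ gives
\[
F(\tilde\theta)-F(\hat\theta)\le(\Lambda_Y+\sqrt s)\,\eta(\tilde\theta,\hat\theta).
\]
Apply Theorem~\ref{thm:growth} conditionally on the $Y_i$, and average. This yields
\begin{equation}\label{eq:move}
\PP\bigl(\eta(\tilde\theta,\hat\theta)\ge h\text{ for some pair of minimizers}\bigr)\le C\sqrt{s/(nh)},\qquad0<h\le1 .
\end{equation}
In case (ii), $\tilde F-F$ is $Cs$-Lipschitz, so the same probability is at most $Cs/\sqrt{nh}$.

If $\eta(\tilde\theta,\hat\theta)<h$, only points of $B_{\hat\theta}(h)$ can change label. By Lemmas~\ref{lem:rem} and~\ref{lem:margin} there are at most $Cnh$ of them, outside an event of probability $Cn^{-q}$. Take $h=cm/n$.
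\end{proof}

Thus $s$ random points change $O_P(s)$ labels, and $s$ adversarial points change $O_P(s^2)$. Random deletion is the same comparison read backward. Random replacement follows by comparing both samples with their common part.

\begin{theorem}[Sharpness of the sensitivity bound]\label{thm:lower2}
In the model of Theorem~\ref{thm:lower1}, there is $c>0$ such that
\[
\frac c{\sqrt m}\le\PP(N_{n,1}\ge m)\le\frac K{\sqrt m}\qquad\text{for }1\le m\le cn .
\]
In particular, $N_{n,1}$ has a bounded median and a mean of exact order $\sqrt n$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:C}.

\section{Discussion}\label{sec:disc}

For sampled data, the link between optimization accuracy and the partition needs no separation. A relative tolerance $\delta\ll p^{3/2}/\sqrt n$ determines the optimal partition up to a fraction $p\gg1/n$ of the labels. A tolerance of order $n^{-2}$ determines all but $O_P(1)$ labels.

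The results also limit what some diagnostics can show. Restarts with gaps $o(n^{-1/2})$ will agree on almost all labels, and so will fits that differ by $o(n)$ random observations. This happens even for the uniform distribution, so neither kind of agreement is by itself evidence of clusters.

Three limitations should be noted. The constant $K$ comes partly from compactness, and we do not track its dependence on $P$, $k$ or $d$. The theorems compare near-optimal solutions with one another, so agreement with latent labels still requires a model. Finally, they do not say how to compute a solution with a small gap. It remains open which exponent applies when the dimension grows with the sample size.

\appendix

\section{Proofs for Section~\ref{sec:setup} (preliminaries)}\label{app:A}

\subsection{Standard tools}

Besides the usual inequalities for sums of bounded variables, we use the following.

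\begin{enumerate}
\item[(T1)] Independent centered variables satisfy $\EE|\sum\xi_i|^{3/2}\le2\sum\EE|\xi_i|^{3/2}$ \cite{vBE}.

\item[(T2)] If a class of functions has polynomial uniform covering numbers relative to an envelope in $L^2(P)$, then $\EE\sup_\varphi|\sum_{i\le n}(\varphi(X_i)-P[\varphi])|\le C\sqrt n$. The constant depends only on the covering bound and the norm of the envelope. This applies to finite products of VC-subgraph classes \cite[Section~2.6 and Theorem~2.14.1]{vdVW}.

\item[(T3)] Let a continuous process on a ball of radius $r$ in $\R^q$ vanish at the center and have increments of sub-Gaussian norm at most $L\|v-v'\|$. Then its supremum in absolute value has sub-Gaussian norm at most $CLr$ \cite[Section~8.1]{V}.

\item[(T4)] A sum of $N$ i.i.d.\ vectors in $\R^q$, bounded by $C$ and with covariance at least $cI$, lies in any given unit cube with probability at most $C'N^{-q/2}$. This follows from Esseen's concentration inequality \cite{Esseen}, because the characteristic function of a summand has modulus at most $e^{-c'|t|^2}$ for $|t|\le c'$.
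\end{enumerate}

Each coordinate of $\dot f_\theta(x)$ is a product of three factors: the indicator of a Voronoi cell, a coordinate of $(\theta_j-x)/|\theta_j-x|$, and $g'(|\theta_j-x|)$. The first two form semialgebraic families, and the third is a monotone transform of one. So all three are VC-subgraph classes. For bounded $\theta$ the product has envelope $CG$. Since $\dot f_\theta(x)$ is the gradient of $f_\theta(x)$ for almost every $\theta$, (T2) gives, on any fixed ball of tuples,
\begin{equation}\label{eq:lip}
\EE\operatorname{Lip}(F-n\bar F)\le C\sqrt n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:loc}}

This is a standard consistency argument; compare \cite{P81}. Allow prototypes at $\infty$, with $g(\infty)=\infty$. The space of tuples is then compact, $f_\theta(x)\in[0,\infty]$ is continuous in $\theta$, and $\bar F$ is lower semicontinuous by Fatou's lemma. Its minimizers form a nonempty compact set. A prototype that is infinite, is repeated, or has a null cell can be moved to an unused support point of $P$, which strictly lowers $\bar F$. This proves the assertions about $\Theta^*$.

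Let $\bar F_*=\min\bar F$. Outside the open $\rho$-neighborhood of $\Theta^*$, we have $\bar F\ge\bar F_*+5c$ for some $c>0$. By monotone convergence, each tuple there has a neighborhood $U$ and a level $M$ such that $P[\min(M,\inf_{\theta\in U}f_\theta)]\ge\bar F_*+4c$. A finite cover and Hoeffding's inequality give $F\ge n(\bar F_*+3c)$ on this region, outside an event of exponentially small probability. For fixed $\theta^*\in\Theta^*$ we have $P[f_{\theta^*}^{3/2}]\le CP[(1+|x|)^3]<\infty$. By (T1), $\OPT\le F(\theta^*)\le n(\bar F_*+c)$ outside an event of probability $Cn^{-1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:rem}}

If $g'(0)=0$, use \eqref{eq:R}. Otherwise it suffices to bound $\sum_i\min(n,|X_i-a|^{-1})$ by $Cn$, uniformly over $a$ in a bounded subset of $\R^d$. The density is bounded and $d\ge2$, so a ball of radius $s$ has probability at most $Cs^2$. Use binomial tail bounds over a grid of polynomial size. With probability at least $1-Cn^{-q}$, every ball around such an $a$ of radius $s\in[n^{-3/4},1]$ contains at most $C(ns^2+\log n)$ points, and every such ball of radius $n^{-3/4}$ contains at most $C$ points. Summing over dyadic shells gives the bound $Cn+Cn^{3/4}\log n\le Cn$. \qed

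\subsection{Proof of Lemma~\ref{lem:contrast}}

(i) For $P$-almost every $x$, the map $\theta'\mapsto f_{\theta'}(x)$ is continuously differentiable near $\theta$. Dominated convergence and minimality give $P[\dot f_\theta]=0$. If $e\in\R^q$ has $e_j\ne0$, then on cell $j$ the function $\langle\dot f_\theta(x),e\rangle$ vanishes only on a hyperplane. So its variance is positive.

(ii) Suppose the claim fails. Then there are $a^{(l)},b^{(l)}\in\cN_{1/l}$ that violate it with $\alpha_0=c=1/l$ and $C=l$. Relabel them so that $\eta_l:=\eta(a^{(l)},b^{(l)})=\|b^{(l)}-a^{(l)}\|$, and put $\varphi_l=(f_{b^{(l)}}-f_{a^{(l)}})/\eta_l$. Along a subsequence, $a^{(l)}\to a\in\Theta^*$, $b^{(l)}\to b\in\Theta^*$ and $(b^{(l)}-a^{(l)})/\eta_l\to e$.

If $\eta_l\to0$, then $\varphi_l\to\varphi=\langle\dot f_a,e\rangle$ almost surely. Otherwise $\varphi_l\to\varphi=(f_b-f_a)/\eta(a,b)$. In the second case some $a_j$ is not a prototype of $b$, and on the cell of $a_j$ the function $\varphi$ vanishes only on finitely many hyperplanes. In both cases $\varphi$ has mean zero and is not almost surely zero. Hence both sets $\{|x|\le C,\ \pm\varphi>2c\}$ have positive probability for some $c,C$. By Fatou's lemma, the probabilities of $\{|x|\le C,\ \pm\varphi_l\ge c\}$ stay bounded away from zero. This is a contradiction. \qed

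\section{Proof of Proposition~\ref{prop:volume} (the counting principle)}\label{app:B}

We first add an independent random linear term to the objective. This lets us exchange observations while keeping the gradient exactly fixed. We show that thinning the belts turns a competitive location into one that beats all distant locations in a fixed neighborhood. Locations with the latter property have total volume $O(h^q)$. The cost of thinning is controlled by the square root of the quantity being estimated, which closes the argument. The linear term is removed at the end.

Throughout this appendix, $P$ stands for $\bar P$, except in the choice of the core below. Thus $G\le Cn^{3/8}$ almost surely. By compactness, it suffices to prove the bound on a ball $U=\{\|\theta-\theta^*\|\le\rho\}$ around each $\theta^*\in\Theta^*$. Constants may depend on $\theta^*$. The radius $\rho$ is chosen in Lemma~\ref{lem:forward}, and the constants introduced before that choice do not depend on it.

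\subsection{Notation and first estimates}

\emph{The core.}
Let $Q$ be the set of $x$ with $|x|\le1/\tau$, $\gamma_{\theta^*}(x)\ge\tau$ and $\min_j|x-\theta^*_j|\ge\tau$. As $\tau\downarrow0$, it increases to a set of full measure for the original law. Write $\nu=P(\cdot\mid Q)$, which is unaffected by truncation for large $n$, and $\alpha=P(Q)$. For $x$ in cell $j$, let $\Pi_\theta(x)$ be the projection orthogonal to $\theta_j-x$. The integral of $\Pi_{\theta^*}$ over each cell is positive definite, since $d\ge2$ and lines are null. By this, Lemma~\ref{lem:contrast}(i) and continuity, we can fix $\tau$ and then $r_1\le\min(\tau/8,r_*/2)$ such that the following hold whenever $\|\theta-\theta^*\|\le r_1$ and $\|v\|\le r_1$.
\begin{enumerate}
\item[(Q1)] $Q$ is disjoint from $B_\theta(r_1)$. For $x\in Q$, the gradient of $R_\theta(x,\cdot)$ at $v$ has norm at most $C\|v\|$.
\item[(Q2)] The covariance of $\dot f_\theta$ under $\nu$ is at least $cI$.
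\item[(Q3)] $\nu[\Pi_\theta;\text{cell }j]\ge cI$ for each $j$.
\end{enumerate}
From now on $\|\theta-\theta^*\|\le r_1$. Put $r_0=r_1/(18\sqrt d)$.

For $x\in Q$ in cell $j$ and $y=\theta_j-x$, convexity of $g$ gives
\[
R_\theta(x,v)\ge g'(|y|)\bigl(|y+v_j|-|y|-\langle y/|y|,v_j\rangle\bigr)\ge c|\Pi_\theta(x)v_j|^2 .
\]
By (Q3), Hoeffding's inequality and Lemma~\ref{lem:rem}, there is an event $\mathcal G_\theta$ of probability at least $1-Cn^{-q}$ on which \eqref{eq:rem} holds, at least $\alpha n/2$ points lie in $Q$, and
\begin{equation}\label{eq:convex}
\sum_iR_\theta(X_i,v)\ge c_1n\|v\|^2\qquad\text{for }\|v\|\le r_1 .
\end{equation}

\emph{Distant points.}
For large $t$, the part of $B_\theta(r)$ in $\{t\le|x|\le2t\}$ is covered by $k^2$ slabs of width $Crt$. Its volume is at most $Crt^d$. Summing over dyadic $t$ and using Assumption~\ref{ass:P}(ii) gives
\begin{equation}\label{eq:slab}
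P[G^3;B_\theta(r)]\le CP(B_\theta(r))+Cr .
\end{equation}

\emph{The tilted objective.}
For $h\ge1/n$, define
\[
\sigma_h=\sqrt n\,h^{1/10},\qquad w_h(r)=\sigma_hr^{7/5}.
\]
Then $\sigma_h\ge n^{2/5}$, $\sigma_hh^{2/5}=\sqrt{nh}$ and $w_{\lambda^{10}h}=\lambda w_h$. Moreover
\begin{equation}\label{eq:w}
r\le\sqrt{nh}\,r\le w_h(r)\le nr^2\qquad\text{for }r\ge h .
\end{equation}
Given a sample and $Z\in\R^q$, let $\Phi(\cdot)=F(\cdot)-\langle Z,\cdot\rangle$ and $\Psi(v)=\Phi(\theta+v)-\Phi(\theta)$. Define the event
\[
E(\theta,h)=\Bigl\{\Psi(v)\ge\min_{\|v'\|\le h}\Psi(v')-w_h(\|v\|)\ \text{ whenever }h\le\|v\|\le r_1\Bigr\}.
\]
It increases with $h$ and is certain for $h>r_1$.

\begin{lemma}\label{lem:geom}
There are constants $C_1$ and $A$ such that the following holds on $E(\theta,h)\cap\mathcal G_\theta$, for $1/n\le h\le r_0$. If $v_0$ minimizes $\Psi$ on $\{\|v\|\le h\}$, then
\begin{align}
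W_\theta(r)&\le C_1nr&&\text{for }h\le r\le r_0,\label{eq:W}\\
\Psi(v)-\Psi(v_0)&\ge\frac{c_1}2n\|v\|^2-\sum_i\chi_\theta(X_i,v)&&\text{for }Ah\le\|v\|\le r_1 .\label{eq:dich}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, Lemma~\ref{lem:margin} applies at $\theta+v_0$ with radius $2r$ and $L=C$. Since $B_\theta(r)\subset B_{\theta+v_0}(2r)$, this gives \eqref{eq:W}.

Let $\zeta=\sum_i\dot f_\theta(X_i)-Z$, and let $\|\cdot\|_*$ be the dual norm. Choose $v$ with $\|v\|=2h$ and $\langle\zeta,v\rangle=-2h\|\zeta\|_*$. By \eqref{eq:decomp} and \eqref{eq:rem}, $\Psi(v)\le-2h\|\zeta\|_*+Cnh^2$. By \eqref{eq:chi} and \eqref{eq:W}, $\Psi(v_0)\ge-h\|\zeta\|_*-Cnh^2$. The definition of $E(\theta,h)$ now gives $\|\zeta\|_*\le Cnh$. Finally, $\Psi(v_0)\le0$, so \eqref{eq:decomp} and \eqref{eq:convex} imply \eqref{eq:dich} for every sufficiently large $A$.
\end{proof}

\subsection{Thinning and its reversal}

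Let $u\ge0$ be a function that vanishes outside $B_\theta(r_0)$. Independently for each $i$, replace $X_i$ by a fresh draw from $\nu$ with probability $1-e^{-u(X_i)}$. Let $I$ be the set of replaced indices and $X'$ the new sample. It is i.i.d.\ with law
\[
P_u=e^{-u}P+\pi_u\nu,\qquad\pi_u=P[1-e^{-u}].
\]
Put $b=\sum_{i\in I}(\dot f_\theta(X_i')-\dot f_\theta(X_i))$. Let $\Psi'$ be the function $\Psi$ for the sample $X'$ and the tilt $Z'=Z+b$. The linear terms of $\Psi$ and $\Psi'$ agree. Points of $Q$ and of $B_\theta(r_0)$ are bounded away from the prototypes. Hence \eqref{eq:decomp}, \eqref{eq:R} and (Q1) give, for $\|v\|\le r_1$,
\begin{equation}\label{eq:swap}
\Bigl|\Psi'(v)-\Psi(v)-\sum_{i\in I}\chi_\theta(X_i,v)\Bigr|\le C|I|\,\|v\|^2,
\qquad |I|+|b|\le C\sum_{i\in I}G(X_i).
\end{equation}

Under $\PP_{u,h}$, let the sample be i.i.d.\ from $P_u$, and let $Z$ be independent of it with density proportional to $e^{-|z|/\sigma_h}$. We use two properties of this density.
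\begin{enumerate}
\item[(Z1)] A shift by a vector of length at most $C\sigma_h$ changes it by a factor of at most $e^C$. This applies to the shift by $b$, conditionally on $(X,X')$.
\item[(Z2)] For $h'\ge h$, we have $\PP_{u,h}\le(h'/h)^{q/10}\,\PP_{u,h'}$.
\end{enumerate}
The quantity to be estimated is
\[
\omega(\theta,h)=\PP_{0,h}(E(\theta,h)).
\]

\begin{lemma}[Undoing a thinning]\label{lem:reverse}
Let $h\ge1/n$, and suppose that
\begin{equation}\label{eq:ucond}
nP[uG^2;B_\theta(r)]\le\beta\sigma_hr^{2/5}\qquad\text{for all }r\ge h .
\end{equation}
Then $\PP_{u,h}(E(\theta,h))\le C\omega(\theta,Ch)$, where $C>1$ may depend on $\beta$.
\end{lemma}

\begin{proof}
We may assume $h\le r_1$. Draw $Z'$ at scale $\sigma_h$, independently of $(X,X')$, and set $Z=Z'-b$. Given $(X',Z')$, the indices behave independently, and the conditional probability of $\{i\in I,\ X_i\in dx\}$ is at most $u(x)P(dx)/\alpha$. Thus
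\[
S(r)=\sum_{i\in I}G(X_i)\one\{X_i\in B_\theta(r)\}
\]
has conditional mean and variance at most $\beta\sigma_hr^{2/5}/\alpha$. Apply Chebyshev's inequality at $r=2^jh$, where $\sigma_hr^{2/5}\ge2^{2j/5}$, and sum over $j\ge0$. With conditional probability at least $1/2$, we get $S(r)\le C\sigma_hr^{2/5}$ for all $r\ge h$. In that case $|I|+|b|\le CS(1)\le C\sigma_h$.

Suppose also that $(X',Z')$ satisfies $E(\theta,h)$, and let $v_0$ minimize $\Psi'$ on $\{\|v\|\le h\}$. By \eqref{eq:swap} and \eqref{eq:chi}, for $h\le\|v\|\le r_1$,
\[
\Psi(v)-\Psi(v_0)\ge-w_h(\|v\|)-C\|v\|S(\|v\|)-C\sigma_h\|v\|^2\ge-Cw_h(\|v\|).
\]
So $(X,Z)$ satisfies $E(\theta,Ch)$. Apply (Z1) and (Z2).
\end{proof}

\subsection{Breaking near ties}

Put $C_0=\max\{8(C_1+1),1/r_0\}$. Call $\theta$ \emph{$h$-regular} if $P(B_\theta(s))\le C_0s$ for all $s\in\{h,2h,4h,\dots\}$. This is a deterministic property. Define
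\[
\Iso(\theta,h)=\Bigl\{\Psi(v)>\min_{\|v'\|\le h}\Psi(v')\ \text{ whenever }Ah\le\|v\|\le3\rho\Bigr\}.
\]

\begin{lemma}[Regular locations]\label{lem:forward}
One can choose $A$, $\rho\le r_0/3$ and $M_1\ge1$ such that, if $M_1/n\le h\le\rho$ and $\theta\in U$ is $h$-regular, then
\[
\omega(\theta,h)\le C\,\PP_{0,h}(\Iso(\theta,h))^{1/2}\,\omega(\theta,Ch)^{1/2}+Cn^{-q}.
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_h$. For a constant $L\ge1$ to be chosen, put $M_1=L^2$ and
\[
u(x)=\frac{L\sigma}n\,G(x)\,\gamma_\theta(x)^{-3/5}\,\one\{2h<\gamma_\theta(x)\le2r_0\}.
\]
Then $u/G\le L/\sqrt{nh}\le1$. Regularity and \eqref{eq:slab} give $P[G^3;B_\theta(r)]\le Cr$ for $r\ge h$. Summing over dyadic values of the margin, we get
\begin{equation}\label{eq:ubounds}
nP[u^2]\le CL^2,\qquad nP[uG^2;B_\theta(r)]\le CL\sigma r^{2/5}\quad(r\ge h).
\end{equation}
Until $L$ is fixed in Step 3, constants do not depend on it.

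\step{1}{Few points are replaced}
The sum $\sum_{i\in I}G(X_i)$ has independent terms bounded by $Cn^{3/8}$, and its mean is at most $CL\sigma$. Since $\sigma\ge n^{2/5}$, Chernoff's bound gives
\begin{equation}\label{eq:few}
\sum_{i\in I}G(X_i)\le CL\sigma
\end{equation}
outside an event of probability $\exp(-cn^{1/40})\le Cn^{-q}$.

\step{2}{Every near tie loses some of its gain}
Condition on $(X,Z)\in E(\theta,h)\cap\mathcal G_\theta$. Call $v$ \emph{critical} if
\[
Ah\le\|v\|\le r_0\qquad\text{and}\qquad\sum_i\chi_\theta(X_i,v)\ge\frac{c_1}4n\|v\|^2 .
\]
We claim that, for large $A$, with conditional probability at least $1-C/L$,
\begin{equation}\label{eq:gain}
\sum_{i\in I}\chi_\theta(X_i,v)\ge c_2Lw_h(\|v\|)\qquad\text{for every critical }v .
\end{equation}

For $r=2^jAh$, $j\ge0$, split the shell $\{r\le\|v\|\le2r\}$ into a bounded number of pieces of diameter at most $\varepsilon_2r$. In each piece that contains a critical vector, fix one such vector $v_1$, and put
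\[
J=\{i:X_i\notin B_\theta(h),\ \chi_\theta(X_i,v_1)\ge\varepsilon_1rG(X_i)\}.
\]
By \eqref{eq:chi},
\[
\frac{c_1}4nr^2\le CrW_\theta(h)+\varepsilon_1rW_\theta(\|v_1\|)+Cr\sum_{i\in J}G(X_i).
\]
By \eqref{eq:W}, the first two terms total at most $C(A^{-1}+\varepsilon_1)nr^2$. Choose $A$ large and $\varepsilon_1$ small. Then $\sum_{i\in J}G(X_i)\ge cnr$. Next choose $\varepsilon_2$ so small that \eqref{eq:chi} gives $\chi_\theta(X_i,v)\ge\varepsilon_1rG(X_i)/2$ for all $i\in J$ and all $v$ in the piece.

Realize the thinning by giving index $i$ a total of $G(X_i)$ independent coins, each with success probability $1-e^{-u(X_i)/G(X_i)}$. The index belongs to $I$ if one of its coins succeeds. Then $\sum_{i\in I\cap J}G(X_i)$ is at least the number of successful coins of $J$. For $i\in J$ we have $2h<\gamma_\theta(X_i)\le2\|v_1\|$, so each coin succeeds with probability at least $cL\sigma r^{-3/5}/n$. The number of successes therefore has mean $\mu\ge cL\sigma r^{2/5}\ge cL2^{2j/5}$. It is below $\mu/2$ with probability at most $4/\mu$. A union bound over pieces and over $j$ proves \eqref{eq:gain}.

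\step{3}{The thinned objective isolates $\theta$}
Assume \eqref{eq:few} and \eqref{eq:gain}, and let $v_0$ be as in Lemma~\ref{lem:geom}. No point of $B_\theta(h)$ is replaced, so $\chi_\theta(X_i,v_0)=0$ for $i\in I$. By \eqref{eq:swap}, for $h\le\|v\|\le r_1$,
\begin{equation}\label{eq:after}
\Psi'(v)-\Psi'(v_0)\ge\Psi(v)-\Psi(v_0)+\sum_{i\in I}\chi_\theta(X_i,v)-C_2L\sigma\|v\|^2 .
\end{equation}
The right side is at least $-(1+C_2L)w_h(\|v\|)$. So $(X',Z')$ satisfies $E(\theta,h_1)$ with $h_1=(1+C_2L)^{10}h$.

Choose $\rho\le r_0/3$ with $C_2(3\rho)^{3/5}\le c_2/2$. Fix $L\ge4/c_2$ so large that the probability in Step 2 is at least $1/2$. Let $Ah\le\|v\|\le3\rho$. If $v$ is critical, the right side of \eqref{eq:after} is at least $(c_2L/2-1)w_h(\|v\|)>0$. Otherwise, by \eqref{eq:dich}, it is at least $(c_1n/4-C_2L\sigma)\|v\|^2$, which is positive because $\sigma\le\sqrt n$. So $(X',Z')$ also satisfies $\Iso(\theta,h)$. Since $|b|\le C\sigma$, property (Z1) gives
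\begin{equation}\label{eq:push}
\omega(\theta,h)\le C\,\PP_{u,h}\bigl(\Iso(\theta,h)\cap E(\theta,h_1)\bigr)+Cn^{-q}.
\end{equation}

\step{4}{Change of measure}
The density $\ell_u=dP_u/dP$ equals $e^{-u}$ off $Q$ and $1+\pi_u/\alpha$ on $Q$. Off $Q$ we have $\ell_u^2=\ell_{2u}$. On $Q$ we have $\ell_{2u}\ge1$ and, by \eqref{eq:ubounds},
\[
\ell_u^2-\ell_{2u}=\frac{P[(1-e^{-u})^2]}\alpha+\frac{\pi_u^2}{\alpha^2}\le\frac Cn .
\]
Hence $\prod_i\ell_u(X_i)^2\le C\prod_i\ell_{2u}(X_i)$. By Cauchy--Schwarz, the probability in \eqref{eq:push} is at most
\[
C\,\PP_{0,h}(\Iso(\theta,h))^{1/2}\,\PP_{2u,h}(E(\theta,h_1))^{1/2}.
\]
By \eqref{eq:ubounds}, the function $2u$ satisfies \eqref{eq:ucond} at scale $h_1$. Property (Z2) and Lemma~\ref{lem:reverse} finish the proof.
\end{proof}

At an irregular location, the event $E(\theta,h)$ requires an unusually empty belt.

\begin{lemma}[Irregular locations]\label{lem:irregular}
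Let $1/n\le h\le\rho$, and suppose that $\theta\in U$ is not $h$-regular. Then for some $s=2^jh$ with $j\ge0$,
\[
\omega(\theta,h)\le C2^{jq}e^{-\sqrt{ns}}\,\omega(\theta,Cs)+Cn^{-q}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the largest scale at which regularity fails. Then $s<1/C_0\le r_0$ and $C_0s<P(B_\theta(s))\le2C_0s$. Take $u=(ns)^{-1/2}\one_{B_\theta(s)}$. For large $n$ we have $\frac12C_0\sqrt{s/n}\le\pi_u\le\alpha$. On $E(\theta,h)\cap\mathcal G_\theta$, the bound \eqref{eq:W} gives
\[
\prod_i\ell_u(X_i)\ge e^{-C_1\sqrt{ns}}(1+\pi_u/\alpha)^{\alpha n/2}\ge\exp\bigl(-C_1\sqrt{ns}+n\pi_u/4\bigr)\ge e^{\sqrt{ns}} .
\]
Thus $\omega(\theta,h)\le e^{-\sqrt{ns}}\,\PP_{u,h}(E(\theta,s))+Cn^{-q}$. By \eqref{eq:slab}, $nP[uG^2]\le C\sqrt{ns}=C\sigma_ss^{2/5}$, so \eqref{eq:ucond} holds at scale $s$. Apply (Z2) and Lemma~\ref{lem:reverse}.
\end{proof}

\subsection{A self-bounding inequality}

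Let $h\le\rho$. Two points $\theta,\theta'\in U$ with $\|\theta-\theta'\|\ge(A+1)h$ cannot both satisfy $\Iso(\cdot,h)$. If they did, the minimum of $\Phi$ on the $h$-ball around each would be strictly smaller than the minimum on the $h$-ball around the other. Hence
\[
\int_U\PP_{0,h}(\Iso(\theta,h))\,d\theta\le Ch^q .
\]
For a constant $M\ge M_1$, define
\[
V(h)=h^{-q}\int_U\omega(\theta,h)\,d\theta,\qquad V_*=\sup_{h\ge M/n}V(h)<\infty .
\]
For $h\ge\rho$ we trivially have $V(h)\le C$. For $M/n\le h\le\rho$, integrate Lemmas~\ref{lem:forward} and~\ref{lem:irregular} over $U$, using Cauchy--Schwarz for the first. We obtain
\[
V_*\le C\sqrt{V_*}+CV_*\sum_{j\ge0}2^{2jq}e^{-\sqrt{2^jM}}+C,
\]
with $C$ independent of $M$ and $n$. Fix $M$ so that the middle term is at most $V_*/2$. Then $V_*\le C$. By (Z2) and the monotonicity of $E(\theta,h)$, it follows that
\begin{equation}\label{eq:V}
V(h)\le C\qquad\text{for all }h\ge1/n .
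\end{equation}

\subsection{Removing the linear term}

We show that the core observations supply a random tilt of their own. Fix $\theta\in U$ and $1/n\le h\le\rho$; larger $h$ are trivial. Write $\sigma=\sigma_h$ and $N=\lfloor\alpha\sigma^2/4\rfloor$. Outside an event of probability $e^{-cn}$, at least $2N$ observations lie in $Q$. Condition on which observations lie in $Q$, and on the values of all observations except the first $2N$ of these. The remaining vector $Y$ has law $\nu^{2N}$. For $y\in Q^{2N}$, put
\[
S(y)=\sum_i\bigl(\dot f_\theta(y_i)-\nu[\dot f_\theta]\bigr),\qquad
T_y(v)=\sum_i\bigl(R_\theta(y_i,v)-\nu[R_\theta(\cdot,v)]\bigr).
\]
By (Q1), when $Y=y$ the objective has increments
\begin{equation}\label{eq:incr}
F(\theta+v)-F(\theta)=H(v)+\langle S(y),v\rangle+T_y(v),\qquad\|v\|\le r_1,
\end{equation}
where $H$ does not depend on $y$. Let
\[
\Xi(y)=1+\frac{|S(y)|}\sigma+\sup_{0<\|v\|\le r_1}\frac{|T_y(v)|}{w_h(\|v\|)} .
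\]
By (Q1), Hoeffding's inequality and (T3), $\sup_{\|v\|\le r}|T_Y(v)|$ has sub-Gaussian norm at most $C\sigma r^2$. Divide by $w_h(r/2)$ and sum over dyadic $r\le r_1$. Together with Hoeffding's inequality for $S$, this gives $\PP(\Xi(Y)\ge\lambda)\le Ce^{-c\lambda}$. The same bound holds when $\Xi$ is formed from either half of $Y$. If $\Xi(Y)\ge\lambda$, then one half has $\Xi\ge\lambda/2$. Condition on that half, and apply (Q2) and (T4) to the other. For every unit cube $D$, we get
\begin{equation}\label{eq:smallball}
\PP\bigl(S(Y)\in D,\ \Xi(Y)\ge\lambda\bigr)\le C\sigma^{-q}e^{-c\lambda}.
\end{equation}

For $\lambda\in\{1,2,4,\dots\}$, let $\mathcal Y_\lambda$ be the set of $y$ for which $\theta$ is $h$-competitive and $\lambda\le\Xi(y)<2\lambda$. Let $D_\lambda$ be the union of the lattice unit cubes that meet $S(\mathcal Y_\lambda)$. By \eqref{eq:smallball},
\begin{equation}\label{eq:up}
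\PP(Y\in\mathcal Y_\lambda)\le C\sigma^{-q}e^{-c\lambda}\operatorname{vol}(D_\lambda).
\end{equation}

With probability at least $1/2$ we have $\Xi(Y)\le C$. Suppose that this holds and that $Z\in S(Y)-D_\lambda$. Then $|Z|\le C\lambda\sigma$, and some $y\in\mathcal Y_\lambda$ has $|S(Y)-Z-S(y)|\le\sqrt q$. By \eqref{eq:w}, the function $\Psi$ of $(Y,Z)$ differs from \eqref{eq:incr} by at most $C\lambda\,w_h(\max(\|v\|,h))$. Since $\theta$ is $h$-competitive for $y$, the pair $(Y,Z)$ satisfies $E(\theta,h_\lambda)$ with $h_\lambda=(C\lambda)^{10}h$. At scale $\sigma_{h_\lambda}=C\lambda\sigma$, the density of $Z$ is at least $c(\lambda\sigma)^{-q}$ on $S(Y)-D_\lambda$. So the conditional $\PP_{0,h_\lambda}$-probability of $E(\theta,h_\lambda)$ is at least $c(\lambda\sigma)^{-q}\operatorname{vol}(D_\lambda)$.

Compare this with \eqref{eq:up}, remove the conditioning, and sum over $\lambda$:
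\[
\bar\PP(\theta\text{ is $h$-competitive})\le C\sum_\lambda\lambda^qe^{-c\lambda}\,\omega(\theta,h_\lambda)+e^{-cn}.
\]
By \eqref{eq:V}, the integral over $U$ is at most $Ch^q\sum_\lambda\lambda^{11q}e^{-c\lambda}+Ce^{-cn}\le Ch^q$. \qed

\section{Proofs for Sections~\ref{sec:example} and~\ref{sec:sens} (tightness)}\label{app:C}

Here $g(r)=r^2$ and $P$ is uniform on the unit ball, so $\bar P=P$. Optimal population prototypes are the means of their cells, and hence lie in the open ball. Decrease $\rho_0$ and choose $r_2>0$ such that, for $\theta\in\cN_{2\rho_0}$, the ball of radius $r_2$ around $\theta_j$ lies in the support and in the interior of cell $j$.

Fix a measurable choice $\hat\theta$ of minimizer that is symmetric in the sample. Outside an event of probability $Cn^{-1/2}$, the following hold: $\hat\theta\in\cN$; $\OPT\ge cn$; and every ball of radius $r_2/2$ inside the support contains at least $cn$ points. The last two facts follow from (T2). Throughout, $1/n\le h\le\min(\rho_0,r_2/2)$.

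\subsection{Rotations are cheap}

\begin{lemma}\label{lem:rot}
For each $\varepsilon>0$ there is $L$ such that, for $n\ge L$, with probability at least $1-\varepsilon$ some tuple $\theta^+$ satisfies
\[
ch\le\|\theta^+-\hat\theta\|\le h,\qquad F(\theta^+)-F(\hat\theta)\le L\sqrt n\,h^{3/2}.
\]
The constant $c$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
\step{1}{The belt noise near $\hat\theta$ has its typical size}
Fix $a\in\cN_{2\rho_0}$ and let $B=B_a(2h)$, so that $P(B)\le Ch$. Let $N_B$ be the number of observations in $B$, and define
\[
\Lambda_a=|N_B-nP(B)|+\operatorname{Lip}\Bigl(\theta\mapsto\sum_{i:X_i\in B}f_\theta(X_i)-nP[f_\theta;B]\Bigr),
\]
with the Lipschitz constant taken on $\{\|\theta\|\le3\}$. Given $N_B$, the conditionally centered sum has a Lipschitz constant of sub-Gaussian norm at most $C\sqrt{N_B}$. This follows from the argument for \eqref{eq:lip} and the bounded-differences inequality. Combining it with Bernstein's inequality for $N_B$ gives $\PP(\Lambda_a\ge\lambda\sqrt{nh})\le Ce^{-c\lambda}$.

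Generate the unordered sample from its $N_B$ belt points and the first $n-N_B$ terms of an independent i.i.d.\ sequence from $P(\cdot\mid B^c)$. Keep this sequence, and redraw $N_B$ and the belt points independently. This produces an objective $F'$ and a variable $\Lambda_a'$. The objective $F'$ has the law of $F$ and is independent of $\Lambda_a$. The variable $\Lambda_a'$ is independent of the original sample, and is at most $C\sqrt{nh}$ with probability at least $1/2$. Also $F'-F$ is $C(\Lambda_a+\Lambda_a')$-Lipschitz. By \eqref{eq:perturb}, for $\lambda\ge1$,
\[
\PP\bigl(\|\hat\theta-a\|\le h,\ \lambda\le\Lambda_a/\sqrt{nh}<2\lambda\bigr)\le Ce^{-c\lambda}\,\PP(a\text{ is $C\lambda^2h$-competitive}).
\]
Integrate over $a$, use Proposition~\ref{prop:volume}, and sum over dyadic $\lambda\ge\lambda_0$. The set of $a\in\cN_{2\rho_0}$ within $h$ of $\hat\theta$ that have $\Lambda_a\ge\lambda_0\sqrt{nh}$ has expected volume at most $Ch^q\sum_{\lambda\ge\lambda_0}\lambda^{2q}e^{-c\lambda}$. For large $\lambda_0$ and $n$, Markov's inequality shows that with probability at least $1-\varepsilon/2$ we have $\hat\theta\in\cN$ and some $a$ within $h$ of $\hat\theta$ has $\Lambda_a<\lambda_0\sqrt{nh}$.

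\step{2}{A second difference}
Let $O$ be the rotation by angle $h$ in a two-dimensional subspace containing a prototype of $\hat\theta$ of largest norm. That norm lies in $[\Delta_0/4,1]$. Put $\theta^\pm=O^{\pm1}\hat\theta$. Then $ch\le\|\theta^\pm-\hat\theta\|\le h$. By rotation invariance, $\varphi=f_{\theta^+}+f_{\theta^-}-2f_{\hat\theta}$ has $P[\varphi]=0$. Since $F(\theta^-)\ge F(\hat\theta)$,
\[
F(\theta^+)-F(\hat\theta)\le\sum_i\varphi(X_i)-nP[\varphi].
\]
The contribution of $B_a(2h)$ to the right side is at most $2h\Lambda_a$. Outside this belt, all three tuples assign labels as $a$ does. There, on cell $j$,
\[
\varphi(x)=-2\langle x,(O+O^{-1}-2I)\hat\theta_j\rangle,\qquad|(O+O^{-1}-2I)\hat\theta_j|\le h^2 .
\]
The sets ``cell $j$ of $a$ minus $B_a(2h)$'' form a semialgebraic family, hence a VC class. By (T2) and Markov's inequality, the remaining contribution is at most $C\varepsilon^{-1}\sqrt n\,h^2$, uniformly in $a$, with probability at least $1-\varepsilon/2$.
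\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower1}}

Apply Lemma~\ref{lem:rot} with $\varepsilon/2$. Let $m$ be the number of points whose nearest-prototype labels under $\hat\theta$ and $\theta^+$ differ. The prototypes $\hat\theta_j$ are the means of their clusters, so $\sum_i\dot f_{\hat\theta}(X_i)=0$. Each cluster has at least $cn$ points. Thus \eqref{eq:decomp} gives
\[
L\sqrt n\,h^{3/2}\ge F(\theta^+)-F(\hat\theta)\ge cnh^2-Cmh .
\]
Hence $m\ge cnh$ once $nh$ is large in terms of $L$. Points within $r_2/2$ of $\hat\theta_j$ keep label $j$, so any other matching of the labels has at least $cn$ disagreements. The two partitions are therefore at Hamming distance at least $c'h$. The relative gap of the second is at most $CLh^{3/2}/\sqrt n$. Take $h=p/c'$. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

The upper bound is Theorem~\ref{thm:sens}. Let $\xi$ be $n$ times the $\eta$-distance between the selected minimizers before and after one observation is appended. Write $M=nh$.

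\step{1}{Order $\sqrt M$ replacements move the optimum by order $h$}
Apply Lemma~\ref{lem:rot}, with $\varepsilon=1/4$, to a sample of size $n+1$. Choose $j$ such that $v_j=\theta_j^+-\hat\theta_j$ has length at least $ch$. In a fixed grid of cubes of diameter $r_2/20$, let $A_\pm$ be the cubes containing $\hat\theta_j\pm r_2v_j/(4|v_j|)$. They lie in the support, and in cell $j$ of every tuple within $h$ of $\hat\theta$. Moreover $\langle y_+-y_-,v_j\rangle\ge ch$ for $y_\pm\in A_\pm$. There are finitely many possible pairs, so one deterministic pair $(A_+,A_-)$ arises with probability at least $c_3>0$. Fix that pair.

Repeat the following operation $T=\lceil L'\sqrt M\rceil$ times: choose an observation in $A_-$ uniformly, and replace it by a uniform point of $A_+$. Let $\mathcal A$ be the event that the initial counts in $A_\pm$ are within $C\sqrt n$ of their means, with $C$ chosen so that $\PP(\mathcal A)\ge1-c_3/2$. On $\mathcal A$ there are enough points for all $T$ operations.

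Suppose that our pair arises and $\mathcal A$ occurs. Within $h$ of $\hat\theta$, the final objective is
\[
\tilde F(\theta)=F(\theta)-2\langle b,\theta_j\rangle+\text{const},\qquad |b|\le2T,\quad\langle b,v_j\rangle\ge cTh .
\]
For $\|\theta-\hat\theta\|\le c_4h$, with $c_4$ small and $L'$ large, this gives
\[
\tilde F(\theta^+)-\tilde F(\theta)\le C\sqrt M\,h-2cTh+4c_4Th<0 .
\]
So the minimizer has moved by at least $c_4h$ in the distance $\eta$. Let $\zeta_l$ be $n$ times the displacement in operation $l$. We conclude that
\begin{equation}\label{eq:steps}
\sum_{l\le T}\EE[\min(\zeta_l,M);\mathcal A]\ge cM .
\end{equation}

\step{2}{Each operation resembles a random replacement}
Given its counts in $A_\pm$, the sample before any operation has the same conditional law as an i.i.d.\ sample. On $\mathcal A$, the counts stay within $C\sqrt n$ of their means. Each operation then changes the trinomial probability of the counts by a factor $1+O(n^{-1/2})$, and $T\le C\sqrt n$. So the law of the current sample, restricted to $\mathcal A$, is at most $CP^{n+1}$. The transition kernel is at most $C$ times the kernel that replaces a uniformly chosen observation by a fresh draw from $P$. For the latter kernel, compare both samples with their $n$ common points. The scaled displacement is at most the sum of two variables distributed as $\xi$. Thus each term in \eqref{eq:steps} is at most $C\,\EE\min(\xi,M)$, and
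\[
\EE\min(\xi,M)\ge c\sqrt M .
\]

\step{3}{From the mean to the tail}
By \eqref{eq:move}, $\PP(\xi\ge y)\le C/\sqrt y$ for $y\le n$. Hence
\[
\EE\min(\xi,M)\le2C\sqrt{c_5M}+M\,\PP(\xi\ge c_5M).
\]
For small $c_5$ this gives $\PP(\xi\ge c_5M)\ge c/\sqrt M$.

Suppose that $N_{n,1}<m\le cn$ and that every original cluster has at least $2cn$ points. Matched clusters then differ by at most $m$ points, so their means differ by at most $Cm/n$. Thus $\xi\le Cm$. Choose $M$ to be a sufficiently large constant multiple of $m$. We get
\[
\PP(N_{n,1}\ge m)\ge\frac c{\sqrt m}-\frac C{\sqrt n},
\]
which proves the lower bound when $m/n$ is below a small constant. Summing the two-sided bound over $m$ gives the assertion about the mean. \qed

\end{document}
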